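# A Short Proof of the Learning Rate for Support Vector Machines Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong, Chen and Peng established a learning rate for support vector machines regression under an approximation condition, a covering number condition and a variance bound. We give an elementary, self-contained proof of their theorem. It consists of one exponential moment estimate, a union bound over one finite net, and the convexity of a sublevel set of the objective. No iteration, peeling or concentration inequality for suprema is used. The proof covers the whole range of parameters, avoids the arbitrarily small loss in the original exponent, and gives explicit constants.

**Keywords** Support vector machines regression · Learning rates · Projection operator · Convexity · Covering numbers

**Mathematics Subject Classification** 68T05 · 62J02

## 1 Introduction

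Support vector machines regression (SVMR) fits a function to data by minimizing the empirical ε-insensitive loss plus a multiple of a squared Hilbert norm. The main difficulty in its error analysis is that the sample error depends on the norm of the estimator, while a good bound on that norm depends on the sample error. In this paper we resolve this dependence in one step, by convexity, and obtain a short proof of the main theorem of Tong, Chen and Peng [10].

We first fix the setting. Let $X\subset\mathbb R^n$ be compact, let $Y\subseteq[-M,M]$ with $M>0$, and let $\rho$ be a probability measure on $Z=X\times Y$. The sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from $\rho$. For a function $\xi$ on $Z$, write

$$\mathbb E\xi=\int_Z\xi\,d\rho,\qquad \mathbb E_{\mathbf z}\xi=\frac1m\sum_{i=1}^m\xi(z_i).$$

For $\varepsilon\ge0$, the ε-insensitive loss is $V(y,u)=(|y-u|-\varepsilon)_+$. It is convex and $1$-Lipschitz in $u$. The risk and the empirical risk of $f:X\to\mathbb R$ are

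$$\mathcal E(f)=\mathbb EV(y,f(x)),\qquad \mathcal E_{\mathbf z}(f)=\mathbb E_{\mathbf z}V(y,f(x)).$$

The target function $f^*$ is a minimizer of $\mathcal E$ among all measurable functions.

Let $\mathcal H_K\subseteq C(X)$ be the reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$, and put $\kappa=\sup_x\sqrt{K(x,x)}$. Then

$$\|f\|_\infty\le\kappa\|f\|_K,\qquad f\in\mathcal H_K. \tag{1.1}$$

For $\lambda>0$, the SVMR estimator and its population counterpart are

$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\},\qquad f_\lambda=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E(f)+\lambda\|f\|_K^2\big\}.$$

The quantity to be bounded is $\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)$, where $\pi$ truncates function values at $\pm(M+\varepsilon)$. Assumptions A1–A3, stated in Sect. 3, involve three exponents $\beta$, $s$ and $\alpha$. Put

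$$\gamma_1=\frac2{1+\beta},\qquad \gamma_2=\frac{2}{2\beta(2-\alpha+s)+(1-\beta)s},\qquad \gamma=\min\{\gamma_1,\gamma_2\}. \tag{1.2}$$

Theorem 4.1 of [10] states that, under these assumptions, for $\lambda=m^{-\gamma}$ and any $\zeta>0$ and $0<\delta<1$,

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)\le\tilde c\,m^{-\theta},\qquad \theta=\min\{\beta\gamma_1,\ \beta\gamma_2-\zeta\}, \tag{1.3}$$

with confidence $1-\delta$, where $\tilde c$ does not depend on $m$.

There are two established routes to such bounds. The proof in [10] combines Bernstein's inequality, a uniform ratio inequality from [12] and a root estimate from [4]. It then shrinks a ball containing $f_{\mathbf z,\lambda}$ repeatedly, following [9]. The loss $\zeta$ comes from stopping after finitely many steps.

The second route goes through the oracle inequalities for clipped minimizers of Steinwart, Hush and Scovel [8] and Steinwart and Christmann [6, Sect. 7.4]. See [7] for the pinball loss and [5] for a recent treatment of a wider class of algorithms. This route already dispenses with the iteration and with $\zeta$. For $s<2$ it also yields a larger exponent than $\beta\gamma_2$, which we do not recover. However, the proof in [6] rests on Talagrand's inequality, symmetrization, peeling and chaining. Our contribution is a simpler proof of (1.3), which needs none of these tools.

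The ingredients are known. Localizing a penalized estimator by convexity is a device used by van de Geer [11], by Chinot, Lecué and Lerasle [3], and, for kernel methods, by Chinot [2], who stresses that it replaces peeling. Applying a Bernstein-type bound to each member of a finite class is classical; see Barron [1] and [6, Sect. 7.2]. The splitting of the loss of $f_\lambda$ into a projected part and a nonnegative remainder appears in [10] and [6].

The convexity arguments of [2, 3, 11] concern estimators without projection. They do not apply as they stand, because A3 controls only functions bounded by $M+\varepsilon$ and the projected loss is not convex. The observation behind our proof is that the two properties need not hold for the same functional. The unprojected objective is convex and dominates the projected one. A lower bound for the projected objective on a single sphere therefore confines $f_{\mathbf z,\lambda}$ to the inside of that sphere.

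Section 2 records the properties of the projection, Sect. 3 states the assumptions, and Sect. 4 proves the theorem. No result from the works cited above is used in the proofs.

## 2 Projection Operator and Excess Loss

**Definition 2.1** Let $b=M+\varepsilon$ and $\pi(u)=\max\{-b,\min\{u,b\}\}$. The projection of a function $f$ is $\pi(f)=\pi\circ f$.

**Lemma 2.1** *For all $y\in Y$ and $u\in\mathbb R$,*

$$V(y,u)=V(y,\pi(u))+(|u|-b)_+. \tag{2.1}$$

*Moreover, $|f^*|\le b$ almost surely.*

*Proof* The identity is trivial for $|u|\le b$. The other cases follow because $V(y,u)=u-y-\varepsilon$ for $u\ge b$, and $V(y,u)=y-u-\varepsilon$ for $u\le-b$. Integrating (2.1) gives $\mathbb E(|f^*|-b)_+=\mathcal E(f^*)-\mathcal E(\pi(f^*))\le0$. □

After a change on a null set, we may assume that $|f^*|\le b$ everywhere. For $f\in C(X)$, the identity (2.1) splits the excess loss $V(y,f(x))-V(y,f^*(x))$ into the sum of

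$$g_f(x,y)=V(y,\pi(f)(x))-V(y,f^*(x))\quad\text{and}\quad h_f(x,y)=(|f(x)|-b)_+.$$

By the minimality of $f^*$,

$$\mathbb Eg_f=\mathcal E(\pi(f))-\mathcal E(f^*)\ge0. \tag{2.2}$$

Since $V(y,\cdot)$ and $\pi$ are $1$-Lipschitz, we also have

$$|g_f|\le2b,\qquad |g_f-g_{f'}|\le\|f-f'\|_\infty,\qquad 0\le h_f\le\|f\|_\infty. \tag{2.3}$$

## 3 Definitions and Assumptions

The three assumptions are those of [10].

**Definition 3.1** The regularization error is

$$D(\lambda)=\mathcal E(f_\lambda)-\mathcal E(f^*)+\lambda\|f_\lambda\|_K^2=\mathbb Eg_{f_\lambda}+\mathbb Eh_{f_\lambda}+\lambda\|f_\lambda\|_K^2. \tag{3.1}$$

The three terms on the right are nonnegative, so $\lambda\|f_\lambda\|_K^2\le D(\lambda)$. We assume that, for some $0<\beta\le1$ and $c_\beta>0$,

$$\text{A1}\qquad D(\lambda)\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0.$$

**Definition 3.2** Let $\mathcal B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. An $\eta$-net of $\mathcal B_R$ is a finite subset of $C(X)$ that contains, for each $f\in\mathcal B_R$, a function within uniform distance $\eta$ of $f$. The least size of an $\eta$-net of $\mathcal B_1$ is denoted by $\mathcal N(\eta)$.

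We assume that, for some $s>0$ and $c_s>0$,

$$\text{A2}\qquad \log\mathcal N(\eta)\le c_s\eta^{-s}\quad\text{for all }\eta>0.$$

Finally, we assume that, for some $0\le\alpha\le1$ and $c_\alpha>0$,

$$\text{A3}\qquad \mathbb E\big\{V(y,f(x))-V(y,f^*(x))\big\}^2\le c_\alpha\big\{\mathcal E(f)-\mathcal E(f^*)\big\}^\alpha\quad\text{whenever }\|f\|_\infty\le b.$$

Applied to $\pi(f)$, this gives $\mathbb Eg_f^2\le c_\alpha(\mathbb Eg_f)^\alpha$ for every $f\in C(X)$.

## 4 Main Results

For $r>0$, call the sample $\mathbf z$ *$r$-accurate* for a function $\xi$ on $Z$ if

$$|\mathbb E_{\mathbf z}\xi-\mathbb E\xi|\le\tfrac12\mathbb E\xi+r.$$

Our only concentration estimate is the following standard form of Bernstein's inequality for a single function.

**Lemma 4.1** *Let $r,v>0$. If $|\xi|\le v$ and $\mathbb E\xi^2\le v(\mathbb E\xi+r)$, then $\mathbf z$ fails to be $r$-accurate for $\xi$ with probability at most $2e^{-mr/(4v)}$.*

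*Proof* Put $\mu=\mathbb E\xi$ and $a=1/(2v)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathbb Ee^{\pm a\xi}\le1\pm a\mu+\tfrac a2(\mu+r)\le e^{\pm a\mu+a(\mu+r)/2}.$$

For either sign, Markov's inequality and independence give

$$\operatorname{Prob}\big\{\pm(\mathbb E_{\mathbf z}\xi-\mu)>\tfrac\mu2+r\big\}\le e^{-ma(\mu/2+r)}\big(\mathbb Ee^{\pm a(\xi-\mu)}\big)^m\le e^{-mar/2}.\qquad\square$$

The next statement is deterministic. It bounds the norm and the excess risk of the estimator at the same time.

**Proposition 4.1** *Let $\lambda,r>0$ satisfy $D(\lambda)\le r$. Put $R=3\sqrt{r/\lambda}$, and let $\{f_1,\dots,f_N\}$ be an $r$-net of $\mathcal B_R$. If $\mathbf z$ is $r$-accurate for each of $g_{f_1},\dots,g_{f_N}$, $g_{f_\lambda}$ and $h_{f_\lambda}$, then*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)+2\lambda\|f_{\mathbf z,\lambda}\|_K^2\le12r.$$

*Proof* The estimator $f_{\mathbf z,\lambda}$ minimizes over $\mathcal H_K$ the convex functional

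$$J(f)=\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(f^*)+\lambda\|f\|_K^2=\mathbb E_{\mathbf z}g_f+\mathbb E_{\mathbf z}h_f+\lambda\|f\|_K^2.$$

By accuracy and (3.1), $J(f_\lambda)\le\frac32D(\lambda)+2r\le\frac72r$. Hence the convex set

$$S=\big\{f\in\mathcal H_K:J(f)\le\tfrac72r\big\}$$

contains both $f_\lambda$ and $f_{\mathbf z,\lambda}$.

Given $f\in\mathcal B_R$, choose $j$ with $\|f-f_j\|_\infty\le r$. By (2.3) and accuracy,

$$\mathbb E_{\mathbf z}g_f\ge\mathbb E_{\mathbf z}g_{f_j}-r\ge\tfrac12\mathbb Eg_{f_j}-2r\ge\tfrac12\mathbb Eg_f-\tfrac52r.$$

Since $h_f\ge0$, it follows that

$$\tfrac12\mathbb Eg_f+\lambda\|f\|_K^2\le J(f)+\tfrac52r\le6r\qquad\text{for all }f\in S\cap\mathcal B_R. \tag{4.1}$$

As $\mathbb Eg_f\ge0$ and $\lambda R^2=9r$, (4.1) shows that no element of $S$ has norm exactly $R$. But $S$ is convex and contains $f_\lambda$, whose norm is at most $\sqrt{r/\lambda}<R$. Therefore $S\subseteq\mathcal B_R$, since otherwise a segment in $S$ starting at $f_\lambda$ would cross the sphere of radius $R$. Thus (4.1) applies to $f_{\mathbf z,\lambda}$, and (2.2) gives the claim. □

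It remains to choose $r$ and take a union bound.

**Theorem 4.1** *Suppose that* A1, A2 *and* A3 *hold, and let $\gamma$ be given by (1.2). For $0<\delta<1$, put*

$$C=2b+c_\alpha+\kappa\sqrt{c_\beta},\qquad A=\max\Big\{9,\ c_\beta,\ 4C\Big(c_s+\log\frac6\delta\Big)\Big\}.$$

*Let $m\ge1$ and $m^{-\gamma}\le\lambda\le1$. Then, with confidence $1-\delta$,*

$$\mathcal E(\pi(f_{\mathbf z,\lambda}))-\mathcal E(f^*)+2\lambda\|f_{\mathbf z,\lambda}\|_K^2\le12A\lambda^\beta. \tag{4.2}$$

*In particular, for $\lambda=m^{-\gamma}$ the bound (1.3) holds with $\tilde c=12A$ for every $\zeta\ge0$.*

*Proof* Put

$$t=\log(6/\delta),\qquad r=A\lambda^\beta,\qquad R=3\sqrt{r/\lambda},\qquad \eta=\lambda^{(1+\beta)/2}\le1.$$

By A1, $D(\lambda)\le r$. Since $1/\gamma_1=(1+\beta)/2$ and $1/\gamma_2=\beta(2-\alpha)+s(1+\beta)/2$, the hypothesis $m\ge\lambda^{-1/\gamma}$ amounts to

$$m\eta\ge1\qquad\text{and}\qquad m\lambda^{\beta(2-\alpha)}\ge\eta^{-s}. \tag{4.3}$$

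We have $R\eta=3\sqrt A\,\lambda^\beta\le r$. So multiplying a smallest $\eta$-net of $\mathcal B_1$ by $R$ gives an $r$-net $\{f_1,\dots,f_N\}$ of $\mathcal B_R$, and $\log N\le c_s\eta^{-s}$ by A2.

Let $f\in\{f_1,\dots,f_N,f_\lambda\}$. By A3, and because $\mathbb Eg_f+r\ge\lambda^\beta$ and $\alpha\le1$,

$$\mathbb Eg_f^2\le c_\alpha(\mathbb Eg_f+r)^\alpha\le c_\alpha\lambda^{\beta(\alpha-1)}(\mathbb Eg_f+r).$$

Hence Lemma 4.1 applies to $g_f$ with $v=C\lambda^{\beta(\alpha-1)}\ge2b$. By (4.3),

$$\frac{mr}{4v}=\frac A{4C}\,m\lambda^{\beta(2-\alpha)}\ge(c_s+t)\eta^{-s}\ge\log N+t.$$

Next, (2.3), (1.1) and A1 give

$$0\le h_{f_\lambda}\le\kappa\sqrt{D(\lambda)/\lambda}\le v':=C\lambda^{(\beta-1)/2},$$

so $\mathbb Eh_{f_\lambda}^2\le v'\,\mathbb Eh_{f_\lambda}$. Hence Lemma 4.1 applies to $h_{f_\lambda}$ with $v'$ in place of $v$. By (4.3),

$$\frac{mr}{4v'}=\frac A{4C}\,m\eta\ge t.$$

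The accuracy hypothesis of Proposition 4.1 therefore fails with probability at most

$$(N+1)\frac{2e^{-t}}N+2e^{-t}\le6e^{-t}=\delta.$$

This proves (4.2). The last assertion follows because $\theta\le\beta\gamma$. □

*Remark 4.1* The condition $m\eta\ge1$ was used only for $h_{f_\lambda}$, and it can be dropped at the cost of a worse dependence on $\delta$. Replace $A$ by $\max\{A,3c_\beta/\delta\}$. By Markov's inequality, $\operatorname{Prob}\{\mathbb E_{\mathbf z}h_{f_\lambda}>r\}\le D(\lambda)/r\le\delta/3$. Outside this event, both $\mathbb E_{\mathbf z}h_{f_\lambda}$ and $\mathbb Eh_{f_\lambda}$ lie in $[0,r]$, so $\mathbf z$ is $r$-accurate for $h_{f_\lambda}$. With the larger constant, (4.2) therefore holds for each $\lambda\in[m^{-\gamma_2},1]$. At any fixed confidence level, the choice $\lambda=m^{-\gamma_2}$ then gives the rate $m^{-\beta\gamma_2}$, even when $\gamma_2>\gamma_1$.

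*Remark 4.2* The proof applies to any nonnegative loss that is convex and $1$-Lipschitz in $u$, satisfies $V(y,\pi(u))\le V(y,u)$, and has a target function with $|f^*|\le b$. One sets $h_f=V(y,f(x))-V(y,\pi(f)(x))$, and (2.2) and (2.3) remain valid. The pinball loss (with $b=M$) and the hinge loss (with $b=1$) are examples.
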